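\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Ch}{\mathcal{C}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}

\title{\bf An Unpenalized Spline Neuron with Gaussian Inputs:
Rate Exponent, Effective Dimension, and the Difference Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep P-splines build a network from B-spline neurons and penalize differences of the spline coefficients. Their prediction error has a bound that is linear in the number of knots $N$, with an exponent free of the input dimension. We ask how much of this survives without the penalty. We answer the question, up to factors $n^{o(1)}$, for one spline neuron with equally spaced knots, Gaussian noise and unclipped predictions. For Gaussian inputs, splines of degree $D$ and single-index targets of integer smoothness $s\le D+1$, no least squares fit with $N\le n$ has a better worst-case rate than $n^{-2s/(2s+K_D)}$, even if $N$ and the input weights are chosen from the data. This rate is attained when the input weights are known. The effective dimension $K_D$ depends only on the degree and exceeds $2D$. It equals $2.857\ldots$ for linear splines, and $K_D\sim 2D^2/\pi$ as $D\to\infty$. For uniform inputs on a cube of sufficiently high dimension and known positive weights, we also find the exact exponent, which worsens with the dimension. With known weights, a difference penalty restores the rate $n^{-2s/(2s+1)}$, up to logarithms, in both designs.
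\end{abstract}

\noindent{\it Keywords:} Regression splines; Difference penalty; Lower bounds; Random design; Total positivity

\section{Introduction}

Networks with trainable spline neurons connect deep learning with classical smoothing. Hung, Lin and Calhoun (2025) proposed the Deep P-Spline (DPS), in which a linear input layer feeds B-spline expansions carrying the difference penalty of Eilers and Marx (1996). For $p$-smooth targets and $N$ knots, their Theorem 5.1 bounds the prediction error by
\begin{equation}\label{eq:source}
N(\log n)^5\,n^{-2p/(2p+K_{\rm eff})},
\end{equation}
where $K_{\rm eff}$ is an effective dimension. Their simulations also include the unpenalized network, called DS. They report that its rate does not show the same indifference to the number of inputs, and they give no theory for it.

It is natural to expect that (\ref{eq:source}) extends to DS once $N$ is chosen well. An unpenalized neuron is a regression spline with about $N$ parameters, so noise should contribute about $N/n$ to its error. Table~\ref{tab:lit} lists results that support this expectation. They either control the input density or clip the fitted function. However, a linear input layer produces a density with thin tails, even when the inputs are uniform on a cube.

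\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|c|}
\hline
Literature & Estimator & Input density & Rate\\ \hline
Huang (2003); Belloni et al.\ (2015) & unpenalized & bounded below & $n^{-2s/(2s+1)}$\\ \hline
Claeskens et al.\ (2009); Xiao (2019) & penalized & bounded below & $n^{-2s/(2s+1)}$\\ \hline
Gy\"orfi et al.\ (2002) & clipped & bounded support & $n^{-2s/(2s+1)}$\\ \hline
This paper & unpenalized & Gaussian & $n^{-2s/(2s+K_D)}$\\ \hline
\end{tabular}
\caption{Rates for univariate spline regression with smoothness $s$, up to factors $n^{o(1)}$.}
\label{tab:lit}
\end{table}

We show that the extension already fails for one neuron with equally spaced knots and unclipped predictions, and we determine by how much. Under Gaussian inputs and noise, the term $N/n$ becomes $N^{K_D}/n$, where $K_D>2D$ depends only on the spline degree $D$. For example, take linear splines and a target with two bounded derivatives. The best rate is then $n^{-0.583\ldots}$, whereas the optimal univariate rate is $n^{-0.8}$ (Stone, 1982). The lower bound allows any data-driven choice of the input weights and of $N\le n$. The matching upper bound uses known input weights. With a single input, the result therefore concerns the textbook regression spline with a normal covariate. We also prove that $K_D\sim 2D^2/\pi$, and that a difference penalty removes the loss when the input weights are known.

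The instability of splines near gaps in the data is familiar, and is one of the arguments of Eilers and Marx (2010) for using a penalty. Bagrow (2026) documents strong oscillations in unpenalized spline networks. The closest rigorous work we know is that of Joshi, Vardi and Srebro (2024), who show that random spacings make the squared error of minimum norm ReLU interpolation diverge. The loss found here occurs far below the interpolation threshold, with at most $n^{1/3}$ knots. The equation that defines $K_D$ is modeled on Kesten's (1973) equation for the tails of random products. Our tools are the total positivity of B-splines (de Boor, 1976; de Boor and Pinkus, 1982) and the Euler--Frobenius polynomials (Schoenberg, 1973; Sobolev, 1977).

Section 2 sets up the model, and Section 3 defines and evaluates $K_D$. Section 4 states the convergence theorems. Section 5 discusses their scope. The proofs are in Appendices A--E.

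\section{Model and Estimators}

\subsection{A Spline Neuron behind a Linear Input Layer}

We observe $Y_i=f(X_i)+\varepsilon_i$ for $i\le n$. The inputs $X_i\in\mathbb R^d$ are i.i.d., and the errors are i.i.d.\ standard normal and independent of the inputs. Fix integers $D\ge1$ and $1\le s\le D+1$ and a unit vector $v_0$. Let $\mathcal F_s$ consist of the functions $f(x)=f_0(v_0^Tx)$ for which $f_0$ and its first $s$ derivatives are bounded by one.

The input layer maps $x$ to a rescaled projection $T_v(x)$, where $v$ is a unit vector. We consider two designs.
\begin{itemize}
\item[(G)] $X\sim N(0,I_d)$ with $d\ge1$, and $T_v(x)=\frac12+v^Tx/(4\sqrt{\log n})$. Any $v$ is allowed. With probability tending to one, $\max_i\|X_i\|<2\sqrt{\log n}$, so all $T_v(X_i)$ lie in $[0,1]$.
\item[(U)] $X$ is uniform on $[0,1]^d$ with $d\ge2$, and $T_v(x)=v^Tx/\|v\|_1$. Here $v=v_0$ is fixed and has positive entries.
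\end{itemize}
Let $B$ be the B-spline of degree $D$ with knots $0,\dots,D+1$, and put $B_j=B(\cdot-j)$. The neuron with $N$ knot intervals is
\[
f_{v,w}(x)=\sum_{j=-D}^{N-1}w_jB_j\big(NT_v(x)\big)
\]
when $T_v(x)\in[0,1]$, and zero otherwise. With $\mathbf D_r$ the matrix of $r$-th differences, the DPS objective for this network is
\begin{equation}\label{eq:obj}
\sum_{i=1}^n\big(Y_i-f_{v,w}(X_i)\big)^2+\lambda\|\mathbf D_rw\|^2 .
\end{equation}
A \emph{least squares fit} is a triple $(N,v,\hat w)$ in which $\hat w$ minimizes (\ref{eq:obj}) with $\lambda=0$ for that $N$ and $v$. The objective is convex in $w$, so this includes every stationary point of unpenalized joint training. The prediction error is $\err=\int(f_{v,\hat w}-f)^2\,dP_X$.

We write $a\lesssim b$ if $a\le(\log n)^Cb$ for some constant $C$ and all large $n$. The phrase \emph{with high probability} means with probability tending to one, uniformly over the targets considered.

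\subsection{Sparsely Filled Knot Intervals}

Call $x_i=NT_v(X_i)$ the \emph{points}, and call the intervals between consecutive integers \emph{cells}. Let $\mu$ be $n$ times the density of $x_1$ on $[0,N]$. A cell is \emph{heavy} if $\mu\ge\log^2n$ throughout it, and \emph{light} otherwise. Put
\[
m=N\quad\text{under (G)},\qquad m=(N^d/n)^{1/(d-1)}\quad\text{under (U)}.
\]
For a fixed $c_0>0$, call $N$ \emph{admissible} if $N\le n$ and $m\ge n^{c_0}$. For such $N$ we have $m\le N$ and
\begin{equation}\label{eq:design}
|\mu'|\lesssim\frac{1+\mu}{m},\qquad \mu\text{ takes the value }1,\qquad \#\{\text{light cells}\}\lesssim m.
\end{equation}
Indeed, under (G) we have $|(\log\mu)'|\le8\log n/N$ and $\mu(0)<1<\mu(N/2)$. Under (U), the density of $T_v(X)$ is symmetric, Lipschitz, positive on $(0,1)$, and equal to $ct^{d-1}$ near zero. Hence $\mu(x)=c(x/m)^{d-1}$ near the left end, $\mu$ is of order $n/N$ away from the ends, and its average is $n/N\ge1$.

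\section{The Effective Dimension}

Where there is about one point per cell, a spline can vanish at many consecutive points while its coefficients grow geometrically. The next definition measures this growth.

\begin{definition}
A \emph{chain} of length $\ell$ is an element of
\[
\Ch_\ell=\{y_1<\dots<y_\ell:\ p<y_p<p+D\text{ for all }p\}.
\]
Let $\Delta_j$ be the determinant of $(B_q(y_p))_{1\le p\le\ell,\,0\le q\le\ell}$ with column $j$ removed. The spline $\sum_j(-1)^j\Delta_jB_j$ vanishes on the chain, and its \emph{gain} is $G(y)=\Delta_\ell/\Delta_0$. Put
\[
Z_\ell(k)=\int_{\Ch_\ell}G(y)^k\,dy,\qquad \rho_D(k)=\limsup_{\ell\to\infty}Z_\ell(k)^{1/\ell}.
\]
\end{definition}

At intensity $\mu$, a chain has probability density about $(\mu e^{-\mu})^\ell$. This is largest at $\mu=1$, which explains the number $e$ below.

\begin{theorem}\label{thm:K}
For every $D\ge1$, the equation $\rho_D(\kappa)=e$ has a unique solution $\kappa_D$ in $(0,1/D)$. The constant $K_D=2/\kappa_D>2D$ has the following properties.
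\begin{itemize}
\item[(a)] For $D=1$ the equation is $\pi\kappa=e\sin(\pi\kappa)$, so $K_1=2.857\ldots$
\item[(b)] As $D\to\infty$, $K_D/D^2\to2/\pi$.
\end{itemize}
\end{theorem}

Existence and part (a) are proved in Appendix A, and part (b) in Appendix E. For large $D$, the offsets $y_p-p$ behave like a Brownian motion in a strip of width $D$. The gain acts as a cotangent potential, whose principal eigenvalue is explicit.

\section{Convergence Theorems}

\subsection{Prediction Error for a Given Number of Knots}

\begin{theorem}\label{thm:N}
Assume (G) or (U) and fix $\delta>0$.
\begin{itemize}
\item[(a)] Let $|f|\le1$. With high probability, every least squares fit with admissible $N$ satisfies
\[
\err\ge n^{-\delta}\,m^{K_D}/n .
\]
\item[(b)] Let $f\in\mathcal F_s$ and $v=v_0$, and let $N\le\sqrt n$ be admissible and nonrandom. With high probability, the least squares fit of minimal $\|\hat w\|$ satisfies
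\[
\err\le n^{\delta}\big(N^{-2s}+N/n+m^{K_D}/n\big).
\]
\end{itemize}
\end{theorem}

The proofs are in Appendices B and C. Taking $N=n$ in (a) gives $\err\ge n^{K_D-1-\delta}$. Since $K_D>2$, no bound of the form (\ref{eq:source}) holds for all $N\le n$ without the penalty, whatever the value of $K_{\rm eff}$.

\subsection{The Best Rate and the Input Dimension}

Balancing the terms in Theorem~\ref{thm:N} leads to
\[
K^*=K_D\quad\text{under (G)},\qquad K^*=K_D\,\frac{d-2s}{d+K_D-1}\quad\text{under (U)}.
\]

\begin{theorem}[Best rate without the penalty]\label{thm:rate}
Assume (G), or assume (U) with $K^*\ge1$. Fix $\delta>0$ and put $N_0=n^{1/(2s+K^*)}$.
\begin{itemize}
\item[(a)] There are targets $f_n\in\mathcal F_s$ such that, with high probability, every least squares fit with $N\le n$ has $\err\ge n^{-2s/(2s+K^*)-\delta}$.
\item[(b)] For $f\in\mathcal F_s$, $v=v_0$ and $N=\lceil N_0\rceil$, the minimal norm fit has $\err\le n^{-2s/(2s+K^*)+\delta}$ with high probability.
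\end{itemize}
\end{theorem}

The proof is in Appendix D. Part (a) holds for all fits at once, so it covers cross-validation, generalized cross-validation and an oracle choice of $N$. Under (U), $K^*$ increases to $K_D$ with $d$, although the target depends on one known projection. For $D=1$ and $s=2$, the univariate rate is lost for every $d\ge8$. Thus the rate of DS can depend on the input dimension, as Hung et al.\ (2025, Section 5.2) suggest.

\subsection{Recovering the Univariate Rate by the Difference Penalty}

\begin{proposition}\label{prop:pen}
Assume (G) or (U), $f\in\mathcal F_s$ and $v=v_0$. Put $n_0=n^{1/(2s+1)}$, and take a nonrandom $N\in[n_0,n]$, $r=s$ and $\lambda=n_0N^{2s-1}$. With high probability, the minimizer of (\ref{eq:obj}) has $\err\lesssim n^{-2s/(2s+1)}$.
\end{proposition}

The proof, in Appendix D, is the standard analysis of ridge regression. Together with Theorem~\ref{thm:rate}, it shows that when $K^*>1$ the penalty gains a power of $n$ over every choice of the number of equally spaced knots up to $n$.

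\section{Conclusion and Future Works}

A difference penalty is usually presented as a convenient substitute for choosing the number of knots. For one neuron behind a Gaussian input layer it does more, since it lowers the effective dimension from $K_D$ to one.

The results are asymptotic and leave factors $n^{o(1)}$ undetermined. They concern exact least squares solutions and squared error. The excess error lives on a set of small probability, so clipping at a known bound also removes it (Gy\"orfi et al., 2002, Chapter 11). We prove nothing about knots at sample quantiles, about upper bounds with estimated input weights, or about several jointly trained neurons. It would be interesting to know whether the gains of successive spline layers multiply.

\appendix

\section{Chains and Collocation Matrices}

Until Appendix E, the degree is fixed and we omit it from $\rho_D$ and $\kappa_D$. A B-spline is \emph{active} on a cell if it does not vanish there. We use three classical facts (de Boor, 1976, 2001).
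\begin{itemize}
\item[(F1)] For $x_1<\dots<x_\ell$ and $j_1<\dots<j_\ell$, the determinant of $(B_{j_q}(x_p))$ lies in $[0,1]$. It is positive exactly when all its diagonal entries are positive.
\item[(F2)] The $D+1$ B-splines active on a cell form a basis for the polynomials of degree at most $D$ there. So all norms of a spline on a cell are equivalent to the norm of its active coefficients.
\item[(F3)] If $F$ has $s\le D+1$ bounded derivatives, a quasi-interpolant $\sum_j w^0_jB_j$ satisfies $\|w^0\|_\infty\le C\|F\|_\infty$ and $\|F-\sum_j w_j^0B_j\|_\infty+\|\mathbf D_sw^0\|_\infty\le C\|F^{(s)}\|_\infty$.
\end{itemize}
By (F1), all $\Delta_j$ are positive on $\Ch_\ell$. Write $\theta_p=y_p-p$. The reflection $y\mapsto\ell+D+1-y$ preserves $\Ch_\ell$, reverses the order of the indices, turns an offset $\theta$ into $D-\theta$, and turns $G$ into $1/G$.

\begin{lemma}\label{lem:compare}
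Let $y_1<\dots<y_\ell$ be any points with $\Delta_i>0$, and put $y_p=p+D$ for $p>\ell$. Let $i<j\le\min(h,\ell)$, and let $z_{i+1}<\dots<z_h<h+1$ satisfy $p<z_p\le y_p$. If $\sum_{q=i}^hw_qB_q\ne0$ vanishes at all $z_p$, then $\Delta_j/\Delta_i\le|w_j/w_i|$.
\end{lemma}

\begin{proof}
Appending the point $\ell+1+D$ and the column $B_{\ell+1}$ multiplies both minors by $B(D)$. So we may assume $h\le\ell$.

Fix all points but one, and give that one the positions $t<t'$. Apply the Desnanot--Jacobi identity to the square matrix with rows for both positions. It writes
\[
\Delta_j(t)\Delta_i(t')-\Delta_j(t')\Delta_i(t)
\]
as a product of two minors, which is nonnegative by (F1). So moving a point to the left cannot decrease $\Delta_j/\Delta_i$ while $\Delta_i$ stays positive.

In increasing order of $p$, move $y_p$ to $\min(y_p,p)$ for $p\le i$ and to $z_p$ for $i<p\le h$. By (F1), $\Delta_i$ stays positive. Now rows $p\le i$ vanish on columns $q\ge i$, and rows $p\le h$ vanish on columns $q>h$. Both minors are block triangular with the same first and last blocks. The ratio of the middle blocks is $|w_j/w_i|$.
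\end{proof}

\begin{lemma}\label{lem:one}
On $\Ch_\ell$ we have $\Delta_p/\Delta_{p-1}\le D(1+1/\theta_p)^D$.
\end{lemma}

\begin{proof}
By continuity, assume $\theta_p$ is not an integer, and put $q=\lceil\theta_p\rceil\le D$. Apply Lemma~\ref{lem:compare} with $i=p-1$, $j=p$, $h=p+q-1$, $z_p=y_p$, and the other $z$'s slightly to the right of $y_p$. Translate by $1-p$. Near $t=1+\theta_p$ the spline is $\sum_{a=0}^qc_a(x-a)^D$, with $D!c_0=w_0$ and $D!c_1=w_1-(D+1)w_0$. The signs of $w_0$ and $w_1$ are opposite by (F1), so $|w_1/w_0|\le|c_1/c_0|$.

Let the $q$ zeros merge at $t$. The limiting equations say that the sequence $c_a(t-a)^{D-q+1}$ annihilates all polynomials in $a$ of degree less than $q$. They have rank $q$, and they make that sequence proportional to $(-1)^a\binom qa$. Hence $|c_1/c_0|\to q(1+1/\theta_p)^{D-q+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:K}, existence and part (a)]
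Let
\[
\Omega_\ell=\{x_1<\dots<x_\ell:\ p<x_p<p+D+1\}\supset\Ch_\ell .
\]
A unit rate Poisson process on $(1,\ell+D+1)$ belongs to $\Omega_\ell$ with probability $e^{-\ell-D}\Vol\Omega_\ell$. On that event no cell holds more than $D+1$ points. Thus
\begin{equation}\label{eq:vol}
\Vol\Omega_\ell\le(e\vartheta)^{\ell+D},\qquad \vartheta=P\{\mathrm{Poisson}(1)\le D+1\}<1,
\end{equation}
and $1\le\rho(0)<e$. The function $\log\rho$ is convex by H\"older's inequality and even by reflection. By Lemma~\ref{lem:one} it is finite on $(-1/D,1/D)$.

Next restrict to $0<\theta_p<u$ for a small $u$. Then $\Delta_0=\prod_p(\theta_p^D/D!)$. The matrix of $\Delta_\ell$ has diagonal entries at least $1/(2\,D!)$, one superdiagonal with entries at most $u$, and at most $D$ subdiagonals. Multiply entry $(p,q)$ by $u^{(p-q)/2}$, which preserves the determinant. Gershgorin's theorem gives $\Delta_\ell\ge(4\,D!)^{-\ell}$ if $u$ is small enough. So $\rho(k)\ge4^{-k}\int_0^u\theta^{-Dk}d\theta$, which tends to infinity as $k\uparrow1/D$.

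It follows that there is a unique root $\kappa$, with $\rho<e$ on $[0,\kappa)$ and $\rho>e$ on $(\kappa,1/D)$. For $D=1$ we have $G=\prod_p(1-\theta_p)/\theta_p$, and the beta integral gives $\rho(k)=\pi k/\sin(\pi k)$.
\end{proof}

\begin{lemma}\label{lem:moment}
For $x\in\Omega_\ell$ let $M=(B_q(x_p))_{p,q=1}^\ell$. If $0<k<\kappa$, then
\[
\limsup_{\ell\to\infty}\Big(\int_{\Omega_\ell}\|M^{-1}\|^k\,dx\Big)^{1/\ell}<e .
\]
\end{lemma}

\begin{proof}
Since $k<1$, it suffices to bound each entry $|(M^{-1})_{ji}|=\det M^i_j/\det M$, where $M^i_j$ omits row $i$ and column $j$. By reflection assume $j\ge i$.

As a function of $x_i$, $\det M$ is a spline in which $B_i$ has coefficient $\det M^i_i$. By (F2), its supremum in absolute value on each cell of $(i,i+D+1)$ is at least $c\det M^i_i$. By Remez's inequality, a polynomial $P$ of degree at most $D$ has $|P|\le t\sup|P|$ on at most a fraction $Ct^{1/D}$ of a cell. Since $k<1/D$,
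\[
\int|(M^{-1})_{ji}|^k\,dx_i\le CR^k,\qquad R=\det M^i_j/\det M^i_i .
\]

If $j=i$ then $R=1$. If $j>i$, then $R=0$ unless $x_p<p+D$ for $i<p\le j$. In that case fewer than $D$ of $x_{i+1},\dots,x_j$ exceed $j+1$. Replace those by arbitrary points of $(j,j+1)$ and sort, obtaining $z$ with $z-i\in\Ch_{j-i}$. Lemma~\ref{lem:compare} with $h=j$, after a shift of indices, gives $R\le G(z-i)$.

Average over the replacements and integrate. The discarded points range over a bounded set, and there are boundedly many ways to choose which points of $z$ are replacements. So, with $Z_0=\Vol\Omega_0=1$,
\[
\int_{\Omega_\ell}|(M^{-1})_{ji}|^k\,dx\le C\,\Vol(\Omega_{i-1})\,Z_{j-i}(k)\,\Vol(\Omega_{\ell-j}).
\]
Now use (\ref{eq:vol}) and $\rho(k)<e$.
\end{proof}

\section{Proof of Theorem~\ref{thm:N}(a)}

A \emph{cluster} is a set of consecutive points, flanked on each side by $D$ empty cells, such that the B-splines not vanishing on it give a square nonsingular matrix. Those B-splines vanish at all other points. Hence every least squares fit interpolates the responses on a cluster.

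\begin{lemma}\label{lem:cluster}
Let $\kappa<k<1/D$ and $0<\epsilon<1/2$. On a window of at most $C\log(1/\epsilon)$ cells, a unit rate Poisson process has probability at least $c\epsilon^k$ of consisting of one cluster, with its empty flanks, whose matrix has a singular value at most $\epsilon$.
\end{lemma}

\begin{proof}
Given $y\in\Ch_\ell$, add $D$ points to each of the cells $(0,1)$ and $(\ell+D,\ell+D+1)$. Let the $a$-th lie at a distance in $[\frac{2a-1}{4D},\frac{2a}{4D}]$ from the left end of its cell. Call the result a \emph{link}. It is a translated chain and involves only $B_{-D},\dots,B_{\ell+D}$. So, up to scale, one spline $g=\sum w_jB_j$ vanishes on it, and all its coefficients are nonzero. On the two end cells, $g$ is determined up to scale by its $D$ zeros. By compactness,
\begin{equation}\label{eq:ends}
|w_{\ell+D}|\ge c|w_\ell|,\qquad c|w_{-D}|\le|g(x_*)|\le C|w_{-D}|\quad\text{for }x_*\in(\tfrac34,1).
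\end{equation}

Adding $x_*$ gives a nonsingular square matrix indexed by $-D,\dots,\ell+D$, with $x_*$ in row $0$. Its inverse $H$ has $H_{\ell0}=w_\ell/g(x_*)$. If the first or last index $a$ is deleted from the matrix, the new inverse has entries $H_{ji}-H_{ja}H_{ai}/H_{aa}$. By (F1), both inverses have checkerboard signs, so no entry grows in absolute value (cf.\ de Boor and Pinkus, 1982). Deleting down to the indices $0,\dots,\ell$ gives
\[
|H_{\ell0}|\ge\frac{\Delta_\ell}{B_0(x_*)\Delta_0}\ge G(y).
\]
With (\ref{eq:ends}), this yields $|w_{\ell+D}/w_{-D}|\ge c_1G(y)$.

The probability that $\ell+2D$ given cells hold exactly a link with $G\ge t$, followed by $D-1$ empty cells, is
\[
\pi(\ell,t)=c_2e^{-\ell}\Vol\{y\in\Ch_\ell:G(y)\ge t\}.
\]
The numbers $t^k\pi(\ell,t)$ are unbounded over $\ell,t\ge1$. Otherwise $e^{-\ell}Z_\ell(k')$ would be bounded for $\kappa<k'<k$, contradicting $\rho(k')>e$. So we can fix $\ell$ and $t$ with $\gamma=c_1t\ge2$ and $\pi(\ell,t)\ge\gamma^{-k}$.

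Place $h$ such patterns in succession, add $x_*$ to the first cell, and leave the flanks empty. This has probability at least $c\gamma^{-kh}$. Consecutive links share exactly one B-spline, so the matrix is square and the splines vanishing on all links form a line. The one with first coefficient $1$ has last coefficient at least $\gamma^h$ in absolute value, and $c\le|g(x_*)|\le C$. So the matrix is nonsingular, with a singular value at most $C\gamma^{-h}$. Take the least $h\ge1$ with $C\gamma^{-h}\le\epsilon$.
\end{proof}

Fix $k\in(\kappa,1/D)$ and a small $\eta>0$, and put $\epsilon=m^{-(1-\eta)/k}$. First fix $N$ and $v$, and let the sample size be Poisson with mean $n$. By (\ref{eq:design}), $|\mu-1|\le\log^{-2}n$ on an interval of length $\gtrsim m$. It contains $\gtrsim m$ windows as in Lemma~\ref{lem:cluster}, separated by single cells. Call a window \emph{bad} if the following hold.
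\begin{enumerate}
\item It consists of a cluster whose matrix $M$ has a unit left singular vector $u$ with $\|M^Tu\|\le\epsilon$.
\item No point is within $n^{-2}$ of a knot of the window, and no two of its points are within $n^{-2}$ of each other.
\item The vector $Y$ of responses on the cluster has $|u^TY|\ge1/2$.
\end{enumerate}
The cluster has $O(\log n)$ points, so its likelihood under $\mu$ is at least half its likelihood at unit rate. The first condition therefore has probability at least $cm^{\eta-1}$. The second fails with probability $O(n^{-2}\log n)$. Given the inputs, the third has probability at least $1/2$.

The windows are independent, so the probability that none is bad is at most $\exp(-n^c)$. Conditioning on the sample size $n$ costs a factor $C\sqrt n$. By a union bound, with high probability there is a bad window for every admissible $N$ and, under (G), for every $v$ in a net of the sphere with mesh $n^{-4-1/\kappa}$ and polynomial size.

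Under (G), assume also that $\max_i\|X_i\|<2\sqrt{\log n}$. Passing from a net point to a direction within one mesh of it moves each point by at most $n^{-3-1/\kappa}$, and does not change $\mu$. By the second condition and (F1), the cluster remains a cluster. Its new matrix $M'$ has $\|M'^Tu\|\le2\epsilon$.

Every least squares fit interpolates on the cluster, so its coefficients there have norm at least $1/(4\epsilon)$. By (F2), the integral of $f_{v,\hat w}^2$ over the inputs mapped to the window is at least $c\epsilon^{-2}/n$. The integral of $f^2$ over them is $O(\log n/n)$. Hence $\err\ge cm^{2(1-\eta)/k}/n$. Taking $k$ close to $\kappa$ and $\eta$ small finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:N}(b)}

Inputs mapped outside $[0,N]$ contribute $O(n^{-2})$ to $\err$ and are ignored. Let $A=(B_j(x_i))$, with the points sorted. By (F3), $Y=Aw^0+\mathbf b+\varepsilon$, where $\|w^0\|_\infty\le C$ and the approximation error, including $\|\mathbf b\|_\infty$, is $\lesssim N^{-s}$. Let $\Pi$ and $Q$ be the orthogonal projections on the column space and the row space of $A$.

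\paragraph{Step 1: heavy cells.}
Apply Chernoff's bound to $D+1$ separated subintervals of each heavy cell. With high probability, every heavy cell has more than $D+1$ points and satisfies, for all $g=\sum w_jB_j$,
\begin{equation}\label{eq:heavy}
\sum_{x_i\in\text{cell}}g(x_i)^2\asymp\int_{\text{cell}}g^2\mu\asymp\#\{x_i\in\text{cell}\}\cdot\max_{j\text{ active}}w_j^2 .
\end{equation}
Here $\asymp$ hides only constants. So the heavy cells contribute to $\err$ an amount $\lesssim N^{-2s}+\|\Pi(\mathbf b+\varepsilon)\|^2/n$, whose mean given the inputs is $\lesssim N^{-2s}+N/n$.

Call a column \emph{light} if it is active on a light cell, and let $\mathbf P$ project on these coordinates. The light cells contribute $\lesssim N^{-2s}+\|\mathbf P(\hat w-w^0)\|^2/n$. By (\ref{eq:heavy}), $Q$ fixes all other coordinate vectors, so it commutes with $\mathbf P$. If $AA^-A=A$, then the pseudoinverse of $A$ is $QA^-\Pi$. Therefore
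\begin{equation}\label{eq:split}
\|\mathbf P(\hat w-w^0)\|\le\|\mathbf Pw^0\|+\|\mathbf PA^-\Pi\varepsilon\|+\|\mathbf PA^-\Pi\mathbf b\|,
\qquad \|\mathbf Pw^0\|^2\lesssim m.
\end{equation}

\paragraph{Step 2: a local generalized inverse.}
A \emph{run} is a nonsingular square submatrix of $A$ with consecutive rows and consecutive columns. By K\"onig's theorem, there are a set of rows $I'$ and a set of columns $J$ that cover all positive entries and have the following property. With $I$ and $J'$ their complements, $J$ can be matched into $I$, and $I'$ into $J'$, along positive entries. In particular, a row belongs to $I$ exactly when its support lies in $J$. The supports of the rows are intervals with nondecreasing endpoints. So, by uncrossing, the matching $\sigma:J\to I$ can be taken increasing.

We claim that each $j_0\in J$ is a column of a run $M_{j_0}$ whose rows lie in $I$ and vanish outside its columns. Start from the entry $(\sigma(j_0),j_0)$. Suppose the current last diagonal entry $(i,j)$ is positive, with $i\in I$, $j\in J$ and $i\le\sigma(j)$. If row $i$ vanishes beyond column $j$, so do all earlier rows, and we stop. Otherwise $j+1\in J$, and rows $i$ and $\sigma(j+1)>i$ are both positive in column $j+1$. Then row $i+1$ is positive there too, and its support lies in the union of theirs, hence in $J$. So we may append $(i+1,j+1)$. Extend to the left in the same way. The result is nonsingular by (F1), which proves the claim.

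By transposition, each $i\in I'$ is a row of a run $M'_i$ whose rows lie in $I'$ and whose columns vanish outside its rows. Let $\alpha_j^T$ be row $j$ of $M_j^{-1}$ and let $\beta_i$ be column $i$ of $(M'_i)^{-1}$, both padded with zeros. Then $\alpha_j^TA=e_j^T$ and $A\beta_i=e_i$. Since $I'$ and $J$ cover all positive entries,
\begin{equation}\label{eq:ginv}
A^-=\sum_{j\in J}e_j\alpha_j^T+\sum_{i\in I'}\beta_ie_i^T-\sum_{i\in I',\,j\in J}A_{ij}\beta_i\alpha_j^T
\end{equation}
satisfies $AA^-A=A$. In each term of the last sum, the two runs have disjoint rows.

\paragraph{Step 3: the size of $\mathbf PA^-$.}
If one row of a cell is in $I'$, then all are, and they are matched into $D+1$ columns. So rows in $I'$ lie in light cells, and every run that contributes to $\mathbf PA^-$ has a light column. A run has at most $D+1$ points per cell, so the cells strictly between its first and last cells are light. Hence each contributing run has its span in the union $\mathcal U$ of the cells within $D+2$ cells of a light cell. By (\ref{eq:design}), $1+\mu\le2\log^2n$ and $|\mu'|=o(1)$ on $\mathcal U$.

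Fix $0<k<\kappa$ and write $\ell(M)$ for the order of a run. Since $k<1$, (\ref{eq:ginv}) gives
\[
\|\mathbf PA^-\|_F^k\le S:=2\sum_M\ell(M)\|M^{-1}\|^k+(D+1)\sum_{M,M'}\ell(M')\|M^{-1}\|^k\|M'^{-1}\|^k .
\]
The sums are over runs with span in $\mathcal U$ and a light column. In the second sum, the runs have disjoint rows, and a row of $M'$ is positive in a column of $M$.

We compute $\E S$ for a Poisson process by the Mecke formula. A run with columns $a+1,\dots,a+\ell$ has its points in $a+\Omega_\ell$, and occurs with density
\[
\prod_{p=1}^\ell\mu(x_p)\,\exp\Big(-\int_{x_1}^{x_\ell}\mu\Big).
\]
For $D+2\le p<\ell$, pair $x_p$ with the cell $(a+p,a+p+1)\subset(x_1,x_\ell)$. Since $te^{-t}\le e^{-1}$, each pair contributes at most $e^{-1+o(1)}$. So the density is $\lesssim e^{-(1-o(1))\ell}$, uniformly in $\ell$.

There are $\lesssim m\ell$ choices of $a$. Two runs with disjoint rows have disjoint spans, so their densities multiply, and they have $O(\ell+\ell')$ relative positions. Lemma~\ref{lem:moment} now gives $\E S\lesssim m$.

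The variable $S$ depends only on the points in $\mathcal U$, and $\mathcal U$ has probability $p_n\lesssim N/n\to0$. On configurations of $h$ points in $\mathcal U$, the likelihood ratio of the actual sample to the Poisson sample is
\[
\frac{P\{\mathrm{Poisson}(n-np_n)=n-h\}}{P\{\mathrm{Poisson}(n)=n\}}\le C .
\]
By Markov's inequality, $\|\mathbf PA^-\|_F^2\lesssim m^{2/k}$ with high probability. This also bounds the conditional mean of $\|\mathbf PA^-\Pi\varepsilon\|^2$.

\paragraph{Step 4: the approximation error.}
Let $g=\sum w_jB_j$ take the values $\Pi\mathbf b$ at the points. Put
\[
\chi=\min\Big\{1,\frac{2\log^2n}{1+\mu}\Big\},\qquad \varphi=\sum_j\chi(\max(j,0))\,w_jB_j,
\]
and $\langle g,g'\rangle_\chi=\sum_i\chi(x_i)g(x_i)g'(x_i)$. Then $\chi=1$ on $\mathcal U$, and $|(\log\chi)'|\lesssim1/m$. On light cells $\varphi/\chi=g$. Using (\ref{eq:heavy}) on heavy cells, we get $\|\varphi/\chi-g\|_\chi\le\frac12\|g\|_\chi$ for large $n$. The normal equations give
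\[
\tfrac12\|g\|_\chi^2\le\langle g,\varphi/\chi\rangle_\chi=\langle\mathbf b,\varphi/\chi\rangle_\chi\le\tfrac32\|\mathbf b\|_\chi\|g\|_\chi .
\]
Since $\E\sum_i\chi(x_i)=\int\chi\mu\lesssim N$, with high probability $\sum_{x_i\in\mathcal U}g(x_i)^2\lesssim N^{1-2s}\le1$. The matrix $\mathbf PA^-$ uses only points in $\mathcal U$, so $\|\mathbf PA^-\Pi\mathbf b\|^2\lesssim m^{2/k}$.

Insert these bounds in (\ref{eq:split}), apply Markov's inequality to the noise terms, and take $k$ close to $\kappa$. \qed

\section{Proofs of Theorem~\ref{thm:rate} and Proposition~\ref{prop:pen}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
In both designs, $m=N_0^{K^*/K_D}$ at $N=N_0$, so that $m^{K_D}/n=N_0^{-2s}$. Also $N_0/n\le N_0^{-2s}$ and $N_0\le n^{1/3}$. Theorem~\ref{thm:N} gives (b). Since $m$ increases with $N$, it also gives (a) for $N_0\le N\le n$.

For $N<N_0$, use $f_n(x)=N_0^{-s}\sin(N_0v_0^Tx)$. Along a line parallel to $v_0$, any $f_{v,w}$ is a piecewise polynomial with breakpoints at least $1/N_0$ apart. Apart from two end pieces shorter than $1/N_0$, any segment of the line splits into intervals of length in $[1/N_0,2/N_0]$ with no interior breakpoint. On each, the mean squared distance of $f_n$ from polynomials of degree $D$ is at least $cN_0^{-2s}$, by compactness over phases and rescaled lengths. Integrating over a fixed ball on which the density of $X$ is bounded below gives $\err\ge cN_0^{-2s}$.
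\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pen}]
Use $A$, $w^0$ and $\mathbf b$ from Appendix C. Put $\mathbf S=\mathbf D_s^T\mathbf D_s$, $\Sigma=\E A^TA$, $R=\Sigma+\lambda\mathbf S$ and $\hat R=A^TA+\lambda\mathbf S$.

Summing differences, write any $w$ as $w'+w''$, where $w'$ is a polynomial sequence of degree less than $s$ and $\|w''\|_\infty^2\le CN^{2s-1}w^T\mathbf Sw$. The density of $T_v(X)$ is bounded below on an interval of length $\gtrsim1$. By (F2) and polynomial extrapolation, $\|w'\|_\infty^2\lesssim w^T\Sigma w/n+\|w''\|_\infty^2$. Hence $\|w\|_\infty^2\lesssim w^TRw/n_0$, and every possible row $a$ of $A$ has $a^TR^{-1}a\lesssim1/n_0$. The matrix Bernstein inequality (Tropp, 2012) gives $\hat R\succeq R/2$ with high probability. On that event,
\[
\E\big[(\hat w-w^0)^T\Sigma(\hat w-w^0)\mid X_1,\dots,X_n\big]\le C\big(\|\mathbf b\|^2+\lambda\|\mathbf D_sw^0\|^2+\tr(R^{-1}A^TA)\big).
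\]

The first two terms are $\lesssim n_0$ by (F3). The third has mean $\tr(R^{-1}\Sigma)$, which increases with $\Sigma$, and $\|\Sigma\|\lesssim n/N$. The matrix $\mathbf S$ has $s$ zero eigenvalues. Its $j$-th smallest positive eigenvalue is at least $c(j/N)^{2s}$, because $\mathbf D_s$ is a product of $s$ first difference matrices. So
\[
\tr(R^{-1}\Sigma)\lesssim s+\sum_{j\ge1}\min\{1,(n_0/j)^{2s}\}\le Cn_0 .
\]
Markov's inequality gives $\err\lesssim N^{-2s}+n_0/n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:K}(b)}

In this appendix $C$ does not depend on $D$, and $o(\cdot)$ refers to $D\to\infty$. Put $V(u)=\pi\cot(\pi u)$ for $0<u<1$. We prove that, for each $b>0$,
\begin{equation}\label{eq:limit}
D^2\big(\log\rho_D(b/D^2)-1\big)\longrightarrow(b^2-\pi^2)/2 .
\end{equation}
This implies $D^2\kappa_D\to\pi$, as required.

\paragraph{Step 1: equally spaced chains.}
The Euler--Frobenius polynomial factors as
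\[
D!\sum_{j=1}^DB(j)z^{j-1}=\prod_{q=1}^{D-1}(1+a_qz),
\]
with $a_1>\dots>a_{D-1}>0$ and $a_qa_{D-q}=1$ (Schoenberg, 1973). Consider the chain $y_p=p+q$, for an integer $1\le q<D$. By the dual Jacobi--Trudi identity, $D!^\ell\Delta_\ell$ and $D!^\ell\Delta_0$ are the Schur polynomials in $a$ of the rectangular shapes $(\ell^q)$ and $(\ell^{q-1})$. Each lies between its leading monomial and a polynomial in $\ell$ times that monomial. So $G^{1/\ell}\to a_q$.

The location of the roots goes back to Sobolev (1977), and we derive the form we need. By Poisson summation,
\[
\sum_jB(j)(-e^\gamma)^j=(-1-e^\gamma)^{D+1}\sum_{j\in\mathbb Z}\big(\gamma+\mathrm i\pi(2j+1)\big)^{-D-1}.
\]
At $\gamma=V(u)$, the last sum is a positive multiple of
\[
\cos\big((D+1)\pi u\big)+O\Big(\sum_{j\ge1}\big(1+4j(j+1)\sin^2\pi u\big)^{-(D+1)/2}\Big).
\]
The error is $O(D^{-1/2})$ for $D^{-1/4}\le u\le1-D^{-1/4}$. In that range there is thus a root between any two consecutive multiples of $1/(D+1)$. This accounts for all but $O(D^{3/4})$ roots, so
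\begin{equation}\label{eq:roots}
\log a_q=V(u_q),\qquad u_q=q/D+O(D^{-1/4}).
\end{equation}

\paragraph{Step 2: growth is nearly local.}
Put $L=\lceil D^{3/2}\rceil$. Let $\Gamma_q$ be the supremum of $\Delta_{i+L}/\Delta_i$ over all chains and all $i<\ell-L$ such that $\theta_p\ge q$ for $i<p\le i+L+1$. It is nonincreasing in $q$, and Step 1 gives $\Gamma_q\ge a_q^L$. We bound all the $\Gamma_q$ together by a telescoping product.

Define points $t_1,\dots,t_D$ in $(L,L+1)$, starting from $t_1=L+\frac12$. Given $t_1,\dots,t_q$, let $H_q>0$ be the absolute determinant of $B_{1-q},\dots,B_L$ at $1,\dots,L,t_1,\dots,t_q$. For $q<D$, let $g_q=\sum_{j=-q}^Lw_jB_j$ vanish at these points, with $w_{-q}=1$. Choose $t_{q+1}$ where $|g_q|$ is at least half its supremum on $(L,L+1)$. By Cramer's rule, $|g_q(t_{q+1})|=H_{q+1}/H_q$.

Lemma~\ref{lem:compare}, with $h=i+L+q$ and these points translated by $i+q$, gives $\Gamma_q\le|w_{L-q}|$. We also need (F2) with a constant. If $g=\sum_ic_ix^i$ on $(0,1)$, then $|c_i|\le C^D\sup|g|$. By Marsden's identity, the active coefficients of $g$ are $\sum_ic_i\,\mathsf e_i(j+1,\dots,j+D)/\binom Di$, where $\mathsf e_i$ is the elementary symmetric polynomial and $-D\le j\le0$. They are at most $(CD)^D\sup|g|$ in absolute value. Therefore
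\[
\Gamma_q\le2(CD)^DH_{q+1}/H_q .
\]

The matrix of $H_1$ is triangular, so $H_1=2^{-D}D!^{-L-1}$. The first $L-1$ columns of the matrix of $H_D$ are triangular, so $H_D\le D!^{1-L}$ by (F1). Since $\prod_qa_q=1$,
\[
\sum_{q=1}^{D-1}\log(\Gamma_q/a_q^L)\le CD^2\log D .
\]
All terms are nonnegative. So any $D^{3/4}$ consecutive terms include one that is at most $CD^{5/4}\log D=o(L)$. By monotonicity, uniformly for $D^{3/4}<q<D$,
\begin{equation}\label{eq:local}
\log\Gamma_q\le L\log a_{\lceil q-D^{3/4}\rceil}+o(L).
\end{equation}

\paragraph{Step 3: the gain as an additive functional.}
Fix a small $\eta>0$, and let $V_\eta$ be $V$ with its argument clipped to $[\eta,1-\eta]$. Put
\[
\bar\theta=\min(\theta,D-\theta),\qquad W(\theta)=D\log(1+1/\bar\theta)\,\mathbf 1\{\bar\theta\le\eta D\}.
\]
Split the indices into stretches $(i,i+L]$, with $i=L,2L,\dots$ and $i+L<\ell$. At most $2L+1$ indices are left over. Call a stretch \emph{steady} if $\theta_p$ varies by at most $D^{7/8}$ for $i\le p\le i+L+1$, and let $\nu$ count the other stretches. We claim that, for large $D$,
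\begin{equation}\label{eq:additive}
\Big|\log G-\sum_pV_\eta(\theta_p/D)\Big|\le\mathcal R:=o(1)\ell+4\sum_pW(\theta_p)+2(\nu+3)L\log D .
\end{equation}

First take a steady stretch containing an index with $\bar\theta_p\ge D^{19/20}$. There $|V'|\le CD^{1/10}$, and the relevant arguments of $V$ differ by $O(D^{-1/8})$. So (\ref{eq:roots}), (\ref{eq:local}) and their reflections give
\[
\log(\Delta_{i+L}/\Delta_i)=\sum_{i<p\le i+L}V(\theta_p/D)+o(L).
\]
On this stretch, $|V-V_\eta|(\theta_p/D)\le2W(\theta_p)$.

For all other indices, Lemma~\ref{lem:one} and its reflection give
\[
|\log(\Delta_p/\Delta_{p-1})|\le\log D+D\log(1+1/\bar\theta_p).
\]
Since $|V_\eta|\le1/\eta$, such an index contributes at most $2\log D+3W(\theta_p)$ to the left side of (\ref{eq:additive}). If $\bar\theta_p<D^{19/20}$, it contributes at most $4W(\theta_p)$. This proves the claim.

\paragraph{Step 4: the remainder is negligible.}
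Let $\theta_1$ be uniform on $(0,D)$, and let $\theta_p$ be a random walk with steps $\xi-1$, where $\xi$ is standard exponential. Write $\E_\ell$ for expectation restricted to the event that $\theta_1,\dots,\theta_\ell\in(0,D)$. The points $y_p=p+\theta_p$ have density $D^{-1}e^{y_1-y_\ell}$ on $\Ch_\ell$, and $|y_\ell-y_1-\ell|\le D+1$. Hence
\[
\log\rho_D(k)-1=\limsup_\ell\ell^{-1}\log\E_\ell G^k .
\]
We claim that, for any $b'>0$ and all $\eta$ small enough in terms of $b'$,
\begin{equation}\label{eq:rem}
\limsup_\ell\ell^{-1}\log\E_\ell\,e^{b'\mathcal R/D^2}\le o(D^{-2}).
\end{equation}
By H\"older's inequality, we may enlarge $b'$ and treat the terms of $\mathcal R$ separately.

A stretch is unsteady with probability $O(D^{-1/4})$, by Kolmogorov's inequality. These events are independent over alternate stretches, and $L\log D/D^2\to0$. So the term with $\nu$ contributes $O(b'D^{-9/4}\log D)$.

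For $W$, consider the walk killed on leaving $(0,D)$, from any starting point. Let $z\le D/2$. The submartingale $(z-\theta_p)_+$ has drift bounded below by a positive constant when $|\theta_p-z|\le\frac12$, and it is at most $z+1$ up to the exit. So the expected number of such visits is at most $C(1+z)$. For $z>D/2$, use $(\theta_p-z)_+$ and the fact that the overshoot is exponential. After convolution with the step density, the occupation density at positive times is at most $C(1+\bar\theta)$.

Hence the expected sum of $e^{b'W(\theta_p)/D^2}-1$ over those times is at most
\[
C\int_0^{\eta D}\big((1+1/t)^{b'/D}-1\big)(1+t)\,dt\le Cb'\eta\le\tfrac12 .
\]
Expand the product $\prod_pe^{b'W(\theta_p)/D^2}$ in these terms and use the Markov property, as in Khasminskii's lemma. Its expectation is bounded uniformly in $\ell$. This proves (\ref{eq:rem}).

\paragraph{Step 5: the Brownian limit.}
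For a continuous $F$ on $[0,1]$, let $\Lambda(F)$ be the largest Dirichlet eigenvalue of $\frac12\partial_u^2+F$. Then
\begin{equation}\label{eq:FK}
D^2\limsup_\ell\ell^{-1}\log\E_\ell\exp\Big(D^{-2}\sum_pF(\theta_p/D)\Big)\longrightarrow\Lambda(F).
\end{equation}
Indeed, the steps have mean zero and variance one. By Donsker's theorem, the expectation over $\lfloor tD^2\rfloor$ steps converges, uniformly in the starting point, to the Feynman--Kac expectation for killed Brownian motion. By the Markov property, the supremum over starting points gives an upper bound for the growth rate. Restricting both endpoints to the middle third and taking the infimum gives a lower bound. Both Brownian quantities have exponential rate $\Lambda(F)$ as $t\to\infty$.

Fix $\tau>1$. Apply H\"older's inequality with exponents $\tau$ and $\tau/(\tau-1)$ to (\ref{eq:additive}), once in each direction. By (\ref{eq:rem}) and (\ref{eq:FK}), for small $\eta$ every limit point of the left side of (\ref{eq:limit}) lies in
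\[
\big[\,\tau\Lambda(bV_\eta/\tau),\ \Lambda(\tau bV_\eta)/\tau\,\big].
\]
We have $|V-V_\eta|(u)\le\eta/\min(u,1-u)^2$. So Hardy's inequality gives $\int|V-V_\eta|\psi^2\le C\eta\int\psi'^2$ for $\psi\in H_0^1(0,1)$. Thus $\Lambda(bV)$ is well defined by its Rayleigh quotient, and $\Lambda(bV_\eta)\to\Lambda(bV)$ as $\eta\to0$.

Finally, $bV$ is a trigonometric Rosen--Morse potential. The positive function $\psi(u)=e^{-bu}\sin\pi u$ satisfies
\[
\tfrac12\psi''+b\pi\cot(\pi u)\,\psi=\tfrac12(b^2-\pi^2)\psi ,
\]
so $\Lambda(bV)=(b^2-\pi^2)/2$. Letting $\eta\to0$ and then $\tau\to1$ proves (\ref{eq:limit}). \qed

\end{document}
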